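# Limits of Lax Formulae: One Scalar Disturbance Can Force a Full Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of points at which a Lax formula must evaluate the terminal cost to reach accuracy $\epsilon$, when the minimization in the formula is free of charge. The dynamics are state-independent, there is no stage cost or state constraint, and the formula must hold for all 1-Lipschitz terminal costs on $\mathbb R^n$. For the maximum cost over a time horizon, $\Theta(1/\epsilon)$ points are necessary and sufficient unless the system can stand still. We then add one coordinate driven only by a disturbance in $[-1,1]$. For $n\ge4$ and every convex body $A$ of control velocities, the number is $\Theta(1/\epsilon)$ if $A=-A$ and $\Theta(\epsilon^{-n})$ otherwise. We also consider the Hamiltonian $\min\{\lambda H,H\}$ for a simplex of velocities and $n\ge6$. It needs one point at $\lambda=1$, $\Theta(1/\epsilon)$ points at $\lambda=0$, and $\Omega(\epsilon^{-(n-2)})$ points for every $\lambda$ in between.

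## I. Introduction

This paper studies how far Lax formulae extend beyond convex Hamiltonians. A Lax formula writes the solution of a Hamilton-Jacobi (HJ) equation as a minimum over a decision variable. Its advantage over a grid is that each decision is scored from a few values of the terminal cost $g$. For a convex Hamiltonian $H$, one value is enough.

Lee and Tomlin [1] derived Lax formulae for minimizing the maximum, or the minimum, cost over a time horizon. In the time-invariant case the maximum-cost problem has the non-convex Hamiltonian $\min\{0,H\}$, and they note that it has no fixed-horizon Lax formula. Their formula with a maximum over time still applies, and it reads $g$ along a single curve. Non-convexity by itself therefore does not force a grid. This raises two questions. Can the curve be replaced by fewer points? Does a similar formula exist for the game versions of these problems [2], at least with a scalar disturbance?

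Prior work has taken two approaches to non-convex Hamiltonians. The first restricts the data. The Hopf formula assumes a convex terminal cost [3], and convex-concave data give two-sided estimates [4]. Chow et al. [5] conjectured state-dependent Lax and Hopf formulae under convexity assumptions, and Yegorov and Dower [6] studied characteristics-based formulae for control problems and certain games. The second approach accepts a larger formula, such as an envelope construction [7] or a limit of iterated minimax problems [8]. Indeed, Matheron's theorem [9] represents every monotone translation-invariant set operator as a union of intersections, but the intersections may be arbitrarily large. Hirsch et al. [10] recently showed that a particular decomposition of a reachability value fails once a disturbance is present.

Lower bounds for algorithms [11], [12] do not answer the two questions. Even when a one-point Lax formula exists, finding its global minimum can take order $\epsilon^{-n}$ queries. We instead count the points needed to score one decision, which is a continuous version of certificate complexity [13]. We know of no earlier lower bounds of this kind for HJ equations. Ours use no complexity-theoretic assumption. They concern formulae valid for all Lipschitz costs, and do not apply to formulae restricted to convex costs.

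Section II defines the problems and the formulae. Section III reduces lower bounds to covering estimates. Section IV gives the results, Section V discusses an example, and Section VI concludes. The two main constructions are in the Appendix.

## II. Problem Definitions and Lax Formulae

Consider the system
$$\dot{\mathrm x}(s)=f(\alpha(s),d(s)),\quad s\in[0,T],\qquad \mathrm x(0)=0\in\mathbb R^n,\tag{1}$$
where $f$ is continuous. The measurable control $\alpha$ takes values in a compact convex set $A$, and the measurable disturbance $d$ takes values in a compact interval $D$.

A *strategy* is a non-anticipative map $\alpha=\gamma[d]$: disturbances that agree a.e. up to time $s$ receive responses that agree a.e. up to $s$. Against a fixed strategy, we may thus build $d$ piece by piece, and continue a play in several ways without changing its past.

**Problem 1.** Find $\vartheta_1(g)=\inf_\gamma\sup_d\max_{\tau\in[0,T]}g(\mathrm x(\tau))$.

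**Problem 2.** Find $\vartheta_2(g)=\inf_\gamma\sup_d\min_{\tau\in[0,T]}g(\mathrm x(\tau))$.

**Problem 3.** Find $\vartheta_3(g)=\inf_\gamma\sup_d g(\mathrm x(T))$.

Let $H(p)=\min_{d\in D}\max_{a\in A}-p\cdot f(a,d)$. The Hamiltonians of the three problems are $\min\{0,H\}$, $\max\{0,H\}$ and $H$, respectively [2], [14]. Our proofs use only the definitions of the values. Without a disturbance, Problems 1 and 2 are special cases of the two problems in [1].

**Definition 1.** An *$(N,\epsilon)$-formula* for Problem $i$ is a family $(Y_\xi,\Psi_\xi)_{\xi\in\Xi}$, chosen independently of $g$, such that

1. $Y_\xi\subset\mathbb R^n$ is a nonempty set of at most $N$ points;
2. $\Psi_\xi(g)\in\mathbb R\cup\{+\infty\}$ depends only on the values of $g$ on $Y_\xi$;
3. $|\vartheta_i(g)-\inf_{\xi}\Psi_\xi(g)|\le\epsilon$ for every $g$ that is 1-Lipschitz in the Euclidean norm $|\cdot|$.

The least such $N$ is denoted by $N_i(\epsilon)$.

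The decision set $\Xi$ may be infinite-dimensional, and $\Psi_\xi$ need not be convex, continuous or computable. Asymptotic notation refers to $\epsilon\to0$, with constants that depend on the system, $n$ and $T$.

**Remark 1 (The grid bound).** We always have $N_i(\epsilon)=O(\epsilon^{-n})$. Let $Y$ be an $\epsilon/2$-net of a ball containing all trajectories, and let $g_Y(x)=\min_{y\in Y}\{g(y)+|x-y|\}$. Then $g\le g_Y\le g+\epsilon$ on the ball, so the single functional $\Psi(g)=\vartheta_i(g_Y)$ suffices.

## III. From Formulae to Coverings

Let $R_1(\gamma)$ be the set of states visited under $\gamma$, over all disturbances and times. Let $R_3(\gamma)$ be the set of terminal states. For $i\in\{1,3\}$, we have $\vartheta_i(g)=\inf_\gamma\sup_{R_i(\gamma)}g$. The next lemma is an instance of the fooling-function argument used in [11].

**Lemma 1 (Covering).** Let $i\in\{1,3\}$, and suppose $R_i(\gamma_0)\subset K$ for some strategy $\gamma_0$. Then there is a strategy $\gamma$ such that $R_i(\gamma)$ lies within $4\epsilon$ of $K$ and is covered by $N_i(\epsilon)$ balls of radius $5\epsilon$.

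**Proof.** For $g=\operatorname{dist}(\cdot,K)$, we have $\vartheta_i(g)=0$. In an $(N_i(\epsilon),\epsilon)$-formula, choose $\xi$ with $\Psi_\xi(g)\le2\epsilon$. The function
$$\tilde g=\max\{g,\ \operatorname{dist}(\cdot,Y_\xi)-\epsilon\}$$
is 1-Lipschitz and equals $g$ within distance $\epsilon$ of $Y_\xi$. Hence $\vartheta_i(\tilde g)\le\Psi_\xi(\tilde g)+\epsilon\le3\epsilon$. Choose $\gamma$ with $\tilde g\le4\epsilon$ on $R_i(\gamma)$. ∎

**Lemma 2 (Scaling).** Fix $i\in\{1,3\}$, a norm $\|\cdot\|$, and constants $\eta\in(0,1]$ and $c_0,\kappa>0$. Suppose that for every sufficiently large horizon $S$ there is a set $K$ such that, in this norm,

- (a) some strategy satisfies $R_i(\gamma)\subset K$;
- (b) whenever $R_i(\gamma)$ lies within $\eta$ of $K$, covering it takes at least $c_0S^\kappa$ unit balls.

Then $N_i(\epsilon)=\Omega(\epsilon^{-\kappa})$ for each fixed horizon $T$.

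**Proof.** Let $\|\cdot\|\le C|\cdot|$, $h=5C\epsilon/\eta$ and $S=T/h$. The scaling $\mathrm x(\cdot)\mapsto h\,\mathrm x(\cdot/h)$ identifies the games with horizons $S$ and $T$. Apply Lemma 1 to $hK$ and scale back. By (b), $N_i(\epsilon)\ge c_0(T/h)^\kappa$. ∎

Since (1) is state-independent, we may check (a) and (b) in any linear coordinates and from any initial state.

**Remark 2.** The proof of Lemma 1 allows $\Psi_\xi$ to read $g$ on the whole $\epsilon$-neighborhood of $Y_\xi$. Our lower bounds therefore also hold for formulae that use derivatives of $g$, or integrals and maxima over a set covered by $N$ balls of radius $\epsilon$.

## IV. The Size of Lax Formulae

### A. No disturbance

**Theorem 1 (Optimality of the temporal discretization).** Let $f=a\in A\subset\mathbb R^n$. Then $N_2=N_3=1$. If $0\in A$, then $N_1=1$. Otherwise,
$$\frac{T\operatorname{dist}(0,A)}{10\epsilon}\le N_1(\epsilon)\le\Big\lceil\frac{T\max_{a\in A}|a|}{\epsilon}\Big\rceil+1 .$$

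**Proof.** Take $\xi=(\alpha,\tau)$ for Problem 2 and $\xi=\alpha$ for Problem 3. If $0\in A$, then $\vartheta_1(g)=g(0)$. For the upper bound, take $\xi=\alpha$ and maximize $g(\mathrm x(\tau))$ over equally spaced times.

For the lower bound, Lemma 1 with $K=\mathbb R^n$ gives a trajectory covered by $N_1(\epsilon)$ balls of radius $5\epsilon$. It joins $0$ to a point of $TA$. Projecting onto the line through its endpoints gives $10\epsilon N_1(\epsilon)\ge T\operatorname{dist}(0,A)$. ∎

For these systems, the discretized formula of [1] thus uses the optimal order of points when $0\notin A$. In that case no exact formula uses a bounded number of points.

### B. Problem 1 with a scalar disturbance

Consider
$$f(a,d)=(d,a),\qquad D=[-1,1],\qquad A\subset\mathbb R^{n-1}.\tag{2}$$
The first coordinate can be the position of a reference that moves along a line at bounded speed.

**Theorem 2 (Dichotomy).** In (2), let $A$ be compact and convex with nonempty interior.

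1. If $A=-A$, then $N_1(\epsilon)=\Theta(1/\epsilon)$, and
$$\vartheta_1(g)=\inf_{\alpha^+,\alpha^-}\ \max_{\pm}\ \max_{\tau\in[0,T]}g\Big(\pm\tau,\int_0^\tau\alpha^\pm(s)\,ds\Big).\tag{3}$$
2. If $A\ne-A$ and $n\ge4$, then $N_1(\epsilon)=\Theta(\epsilon^{-n})$.

**Proof.** See Appendix A.

In the symmetric case, the control can retrace its path whenever the disturbance reverses. The game then reduces to two instances of the formula in [1].

In the asymmetric case, some motion cannot be undone at the same speed. We use this motion as a ratchet. The disturbance drives the state through a network of thin sheets and selects one bit at each junction, and the control cannot go back to erase it.

### C. Partial freezing

The Hamiltonian $\min\{0,H\}$ arises when the maximizer may multiply the dynamics by a freezing control in $[0,1]$ [2]. Suppose instead that it can only slow the system down:
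$$f(a,d)=d\,a,\qquad D=[\lambda,1],\qquad A=\Big\{a\in\mathbb R^n: a\ge0,\ \sum_ia_i=1\Big\}.\tag{4}$$
This describes one server of uncertain speed shared among $n$ jobs. The Hamiltonian of Problem 3 is $\min\{\lambda H_A,H_A\}$, where $H_A(p)=\max_i(-p_i)$.

**Theorem 3 (Partial freezing).** For system (4):

1. if $\lambda=1$, then $N_3(\epsilon)=1$;
2. if $\lambda=0$, then $N_3(\epsilon)=\Theta(1/\epsilon)$;
3. if $0<\lambda<1$ and $n\ge6$, then $N_3(\epsilon)=\Omega(\epsilon^{-(n-2)})$.

**Proof.** See Appendix B.

Here the cost is charged only at time $T$, so it does not confine the trajectory directly. We split the state into two blocks, each with a clock that the disturbance can stop. The target set makes the blocks record the order in which the clocks tick, in the spirit of logical clocks [15]. The disturbance exposes a false record by stopping one clock for the rest of the game.

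**Corollary 1 (Problem 2).** Append a state $\sigma$ with $\dot\sigma=1$ to (4), where $0<\lambda<1$ and $n\ge6$. This $(n+1)$-dimensional system has $N_2(\epsilon)=\Omega(\epsilon^{-(n-2)})$.

**Proof.** If $g$ is 1-Lipschitz, so is $\hat g(x,\sigma)=(g(x)+T-\sigma)/\sqrt2$. Since $|\dot{\mathrm x}|\le1$, the function $\hat g$ is nonincreasing along trajectories, and $\vartheta_2(\hat g)=\vartheta_3(g)/\sqrt2$. An $(N,\epsilon)$-formula for Problem 2 thus gives an $(N,\sqrt2\epsilon)$-formula for Problem 3. ∎

### D. Comparison of the bounds

Table I collects the main bounds.

**Table I. Number of points in a Lax formula**

| System | Problem | Condition | Points |
|---|---|---|---|
| $f=a$ | 2, 3 | none | $1$ |
| $f=a$ | 1 | $0\notin A$ | $\Theta(1/\epsilon)$ |
| (2), $\operatorname{int}A\ne\emptyset$ | 1 | $A=-A$ | $\Theta(1/\epsilon)$ |
| (2), $\operatorname{int}A\ne\emptyset$ | 1 | $A\ne-A$, $n\ge4$ | $\Theta(\epsilon^{-n})$ |
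| (4) | 3 | $\lambda=0$ | $\Theta(1/\epsilon)$ |
| (4) | 3 | $0<\lambda<1$, $n\ge6$ | $\Omega(\epsilon^{-(n-2)})$ and $O(\epsilon^{-n})$ |

The formula of [1] for Problem 1 has one inner variable, the time $\tau$. One might hope that a scalar disturbance costs only one more. The next result excludes this.

**Corollary 2 (Number of inner variables).** Suppose that, for all 1-Lipschitz $g$,
$$\vartheta_i(g)=\inf_{\xi}\sup_{\theta\in[0,1]^k}\big\{\ell(\xi,\theta)+g(y(\xi,\theta))\big\},$$
where $\ell$ and $y$ do not depend on $g$, and $y(\xi,\cdot)$ is Lipschitz uniformly in $\xi$. Then $k\ge n$ in the setting of Theorem 2(2), and $k\ge n-2$ in that of Theorem 3(3).

**Proof.** Each image $y(\xi,[0,1]^k)$ is covered by $O(\epsilon^{-k})$ balls of radius $\epsilon$. Apply Remark 2. ∎

## V. Example and Discussion

The second example in [1] has ten planar robots in a horizontal wind $v=2$, so that $A=([v-1,v+1]\times[-1,1])^{10}$. Let the cost also depend on a reference that moves along a line with unknown velocity in $[-1,1]$. This is system (2) with $n=21$.

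If $v=0$, formula (3) solves the game with two open-loop trajectories. For any $v\ne0$, however small, a formula valid for all 1-Lipschitz costs needs order $\epsilon^{-21}$ points.

The costs that force this bound are non-convex and depend on $\epsilon$. The bound therefore does not conflict with the convexity results of [1] or with the Hopf formula. It shows that an extension of [1] to these games must restrict the cost if it is to use polynomially many points in $n$ and $1/\epsilon$.

## VI. Conclusion and Future Work

For Problem 1 and system (2) with a convex body $A$ and $n\ge4$, two curves suffice when $A$ is symmetric, and the order of a full grid is needed otherwise. For system (4) with $n\ge6$, the small formulae at $\lambda=0$ and $\lambda=1$ do not extend to any intermediate value. The asymmetric case of Theorem 2 for $n=2,3$ remains open, as does the exact exponent between $n-2$ and $n$ in Theorem 3.

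## Appendix

### A. Proof of Theorem 2

**(i) The symmetric case.** The disturbances $d\equiv\pm1$ give "$\ge$" in (3).

Conversely, take Borel controls $\alpha^\pm$. Set $\beta(\tau)=\alpha^+(\tau)$ for $\tau\ge0$ and $\beta(\tau)=-\alpha^-(-\tau)$ for $\tau<0$. With $z(s)=\int_0^sd$, define $\gamma[d](s)=d(s)\beta(z(s))$. This lies in $A$ by symmetry and convexity. By change of variables, the state at time $s$ is $(z(s),\int_0^{z(s)}\beta)$, which lies on one of the two curves in (3). This proves (3).

Sampling the two curves gives $N_1=O(1/\epsilon)$. Lemma 1 with $K=\mathbb R^n$ and $d\equiv1$ gives $N_1\ge T/(10\epsilon)$.

For part 2, the upper bound is Remark 1. It remains to verify Lemma 2 with $\kappa=n$.

**(ii) Coordinates.** Since $A\ne-A$, some linear form $q$ satisfies $\max_Aq>\max_A(-q)$. In particular, $\max_Aq>0$. Choose $a_0\in\operatorname{int}A$ with $q(a_0)$ close to $\max_Aq$, and normalize $q(a_0)=1$. Then $-\rho\le q\le2$ on $A$ for some $\rho\in[0,1)$.

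Write the controlled part of the state as $ya_0+w$, where $w\in\ker q\cong\mathbb R^m$ and $m=n-2\ge2$. The state is $(z,y,w)$, and every play satisfies
$$\dot z=d,\qquad-\rho\le\dot y\le2.\tag{5}$$
Choose the basis of $\ker q$ so short that all velocities with $\dot y=1$ and $|\dot w|\le6$ are admissible. We use the Euclidean norm in these coordinates. Set
$$\sigma=\Big\lceil\frac4{1-\rho}\Big\rceil,\quad M=4\sigma+6,\quad P=2M+2,\quad \Lambda=\Big\lfloor\frac S{2M(m+mM+2)}\Big\rfloor,$$
and let $\zeta=(\sqrt2,\sqrt3,0,\dots,0)\in\mathbb R^m$.

**(iii) The set $K$.** A *node* is a triple $\nu=(\ell,c,k)\in\mathbb Z\times\mathbb Z\times\mathbb Z^m$, and $\ell$ is its *layer*. Define $w_\nu=Pk+ce_1$ and the segment
$$I(\nu)=\{(z,\ell M,w_\nu):|z-c|\le M+\tfrac12\}.$$
Let $b_\ell=e_i$ if $(i-1)\Lambda<\ell\le i\Lambda$ for some $i\in\{1,\dots,m\}$, and let $b_\ell=0$ otherwise.

For each integer $j$ with $|j|\le M$, the *sheet* $Z(\nu,j)$ starts at $\nu$ and ends at
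$$\nu'=(\ell+1,\ c+j,\ k+\mathbf 1_{\{j>0\}}b_\ell).$$
It consists of the points that satisfy, for some $\theta\in[0,1]$,
$$y=(\ell+\theta)M,\qquad|z-c-j|\le\theta M+\tfrac12,$$
$$w=(1-\theta)w_\nu+\theta w_{\nu'}+\min\{\theta,1-\theta\}\,j\zeta .$$
Its top edge is $I(\nu')$. The bottom edges of the sheets starting at $\nu$ have union $I(\nu)$.

Let $K$ be the union of all sheets. Start the game at height $y=\sigma$ on a sheet ending at $(1,0,0)$.

To verify (a), let the control keep $\dot y=1$ and follow the $w$-path of the current sheet. This is admissible because $|\dot w|\le(P+M)/M+\sqrt5<6$. The half-width of the sheet grows at rate 1, so $z$ cannot leave it. At a top edge, the control takes the least $j$ whose bottom edge contains the state.

**(iv) Separation.** Suppose two distinct nodes $\nu,\tilde\nu$ of one layer have $w_\nu=w_{\tilde\nu}$. Then $c-\tilde c$ is a nonzero multiple of $P>2M+1$. Hence the segments $I(\nu)$ are pairwise disjoint.

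Next, distinct sheets $Z(\nu,j)$ and $Z(\tilde\nu,\tilde j)$ starting in the same layer do not meet at any $\theta\in(0,1)$.

- If $j=\tilde j$, their $w$-paths differ by the constant $w_\nu-w_{\tilde\nu}$. When this is zero, $|c-\tilde c|\ge P$ and their $z$-ranges are disjoint.
- If $j\ne\tilde j$, a common point with $\theta\le\frac12$ gives $(1-\theta)p+\theta\big(p'+(j-\tilde j)\zeta\big)=0$ for integer vectors $p,p'$. This is impossible, because the first two coordinates of $p'+(j-\tilde j)\zeta$ are nonzero and have an irrational ratio. For $\theta\ge\frac12$, exchange the roles of $p$ and $p'$.

Fix a layer $\ell$ and write $\bar y=y-(\ell-1)M$. The *star* of a node $\nu$ in this layer is the union of the sheets that start or end at $\nu$, restricted to $\frac12\le\bar y\le M+\sigma+1$. On this star,
$$|z-c|\le\bar y+\tfrac12.\tag{6}$$

The stars of one layer are compact and pairwise disjoint, and they are lattice translates of each other. Up to translation, their arrangement depends only on $(b_{\ell-1},b_\ell)$, which takes finitely many values. So there is $\eta\in(0,\frac14]$, independent of $\ell$ and $S$, such that distinct stars of one layer are more than $3\eta$ apart.

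**(v) The ratchet.** Fix a strategy that keeps every play within $\eta$ of $K$. Say that the state is *at* $\nu=(\ell,c,k)$ if $y=(\ell-1)M+\sigma$ and the state is within $\eta$ of a sheet ending at $\nu$.

*Claim.* Suppose the state is at $\nu$ and at least time $2M$ remains. Under $d\equiv\pm1$, it arrives within time $2M$ at the end node of a sheet $Z(\nu,j)$ with $\pm j\ge1$.

We treat $d\equiv1$, since the other sign is symmetric. Reset the time to 0. While $1\le\bar y\le M+\sigma$, continuity keeps the state within $\eta$ of the star of $\nu$. By (6), it then satisfies $|z-c|\le\bar y+1$. Using this at times $0$ and $s$, together with (5), gives
$$z(s)-c\ge s-\sigma-1,\qquad\bar y(s)\ge s-\sigma-2,\qquad\bar y(s)\ge\sigma-\rho s.\tag{7}$$
Add $\rho$ times the second inequality to the third:
$$(1+\rho)\bar y(s)\ge(1-\rho)\sigma-2\rho\ge4-2\rho>1+\rho .$$
Thus $\bar y$ does not fall to 1. By (7), it reaches $M+\sigma$ at a time $s_*\le M+2\sigma+2\le2M$. By (5), $s_*\ge M/2$.

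At time $s_*$ the state is within $\eta$ of some $Z(\nu,j)$, so $|z-c-j|\le\sigma+1$. By (7), $j\ge M/2-2\sigma-2=1$. This proves the claim.

**(vi) Counting.** By the claim, the disturbance chooses the sign of $j$ at every step. In the first $m\Lambda$ steps it can therefore produce any $k\in\{1,\dots,\Lambda\}^m$. At that point $|c|\le mM\Lambda$, and $k$ no longer changes.

Fix $c_*\in\{1,\dots,\Lambda\}$. From then on, choose the sign $+$ if $c\le c_*$ and $-$ otherwise. Since $1\le|j|\le M$, after $(mM+1)\Lambda$ further steps we have $|c-c_*|\le M$, and this persists. Continue for $\Lambda$ more steps. The total time is at most $S$.

Thus $R_1(\gamma)$ comes within a distance independent of $S$ of each of the integer points $(c_*,\ell M,Pk+c_*e_1)$, where $\ell$ ranges over the last $\Lambda$ layers visited. There are $\Lambda^{m+2}=\Lambda^n$ such points. This proves (b). ∎

### B. Proof of Theorem 3

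Part 1 follows from Theorem 1.

For part 2, let $\lambda=0$. Given a Borel control $\alpha$, the strategy $\gamma[d](s)=\alpha(\int_0^sd)$ always ends on the undisturbed trajectory of $\alpha$. Conversely, given $\gamma$, the disturbances $\mathbf 1_{[0,\tau]}$ end at all points of the trajectory of $\gamma[1]$. So $\vartheta_3$ equals the value of Problem 1 without disturbance, as in [2, Corollary 1]. Since $0\notin A$, Theorem 1 applies.

For part 3, we verify Lemma 2 with $\kappa=n-2$, the norm $\|\cdot\|_1$, and $\eta=(1-\lambda)/100$.

**(i) Two clocks.** Let $m=n-4\ge2$. Write the state as $(u,v)\in\mathbb R^{m+1}\times\mathbb R^3$, with bases $e_0,\dots,e_m$ and $e'_0,e'_1,e'_2$. We call $u_0$ and $v_0$ the *exit coordinates*. Let $\langle\cdot\rangle$ denote the sum of coordinates. Vector inequalities are coordinatewise. All coordinates are nondecreasing along every play.

Start at $(\frac12e_1,\frac12e_1')$, and define
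$$\dot\tau_u=\frac{d-\lambda}{1-\lambda},\qquad\dot\tau_v=\frac{\lambda(1-d)}{1-\lambda},\qquad\tau_u(0)=\tau_v(0)=\tfrac12 .$$
The choice $d=\lambda$ stops $\tau_u$, and $d=1$ stops $\tau_v$. Since $\dot\tau_u+\dot\tau_v=d$ and $\dot\tau_u+\dot\tau_v/\lambda=1$, every play satisfies
$$\langle u\rangle+\langle v\rangle=\tau_u+\tau_v,\qquad\tau_u(S)+\frac{\tau_v(S)}\lambda=S':=S+\frac12+\frac1{2\lambda}.\tag{8}$$

**(ii) The set $K$.** A *word* is a finite string in the letters $\mathsf u,\mathsf v$ that begins with $\mathsf{uv}$. It is *balanced* if the two letter counts differ by at most one in every prefix. Let $\bar\omega$ be the longest balanced prefix of $\omega$.

*Round* $k$ consists of the letters of $\bar\omega$ in positions $6k-5,\dots,6k$, and its *leader* is its first letter. A complete round contains three letters of each kind.

Assign a vector to each letter as follows, reducing the indices $k$ and $k+1$ modulo $m$ into $\{1,\dots,m\}$.

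| Position of the letter | $\mathsf u$ | $\mathsf v$ |
|---|---|---|
| round $k$, led by $\mathsf u$ | $e_k$ | $e'_1$ |
| round $k$, led by $\mathsf v$ | $e_{k+1}$ | $e'_2$ |
| after $\bar\omega$ | $e_0$ | $e'_0$ |

The vector of a letter does not depend on later letters. Let $U(\omega)$ and $V(\omega)$ be the sums of the vectors of the letters $\mathsf u$ and $\mathsf v$, respectively. If a balanced word $\omega$ has $3k+r$ letters $\mathsf u$, with $r\in\{0,1,2\}$, then
$$U(\omega)=3Z+re,\qquad Z\in\mathbb Z^{m+1},\quad\langle Z\rangle=k,\tag{9}$$
where $e$ is the $\mathsf u$-vector of round $k+1$ when $r\ne0$. The same holds for $V$.

Let $e,e'$ be the vectors of the last $\mathsf u$ and the last $\mathsf v$ of $\omega$. Define the segments $E(\omega)=U(\omega)-[0,1]e$ and $F(\omega)=V(\omega)-[0,1]e'$, and set
$$K=\Big\{(u,v)\in\bigcup_\omega E(\omega)\times F(\omega):\ \langle u\rangle+\langle v\rangle/\lambda=S'\Big\}.$$

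To verify (a), let the control maintain a word $\omega$, initially $\mathsf{uv}$. It appends $\mathsf u$ or $\mathsf v$ whenever the corresponding clock first reaches a new integer, with $\mathsf u$ first in a tie. It applies $\alpha=(\dot\tau_ue,\dot\tau_ve')/d\in A$. Then $(u,v)\in E(\omega)\times F(\omega)$, $\langle u\rangle=\tau_u$ and $\langle v\rangle=\tau_v$ at all times. By (8), the play ends in $K$.

**(iii) Stopping a clock.** Fix a strategy whose plays all end within $\eta$ of $K$. For each play, choose $(u^*,v^*)\in K$ within $\eta$ of the terminal state, and a *terminal word* $\pi$ with $(u^*,v^*)\in E(\pi)\times F(\pi)$.

Let $\Delta_u=\langle u^*\rangle-\tau_u(S)$ and $\Delta_v=\langle v^*\rangle-\tau_v(S)$. By (8), $\Delta_v=-\lambda\Delta_u$ and $|\Delta_u+\Delta_v|\le\eta$. Hence $|\Delta_u|,|\Delta_v|\le0.01$.

Consider any time $s$ of any play. Let $\pi^u$ be the terminal word of the continuation $d\equiv\lambda$, and $\pi^v$ that of the continuation $d\equiv1$. By monotonicity, these two continuations give
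$$\langle u(s)\rangle\le\tau_u(s)+0.02,\qquad\langle v(s)\rangle\le\tau_v(s)+0.02 .$$
By (8), also $\langle u(s)\rangle\ge\tau_u(s)-0.02$. So $u$ moves by at most $0.04$ in the first continuation, whose point $u^*\in E(\pi^u)$ therefore satisfies
$$\|u(s)-u^*\|_1\le0.05,\qquad|\langle u^*\rangle-\tau_u(s)|\le0.01.\tag{10}$$
The same holds for $v$ and $F(\pi^v)$.

Let $[\,\cdot\,]$ round each coordinate $x$ to $\lfloor x+\frac34\rfloor$. This map is monotone. Suppose both clocks lie in $\mathbb Z+\frac12$ at time $s$. By (10), $u(s)$ is within $0.06$ of the midpoint of $E(\pi^u)$, so $[u(s)]=U(\pi^u)$. Also, any play with terminal word $\pi$ has $[u(S)]\le U(\pi)$. At such a time, we obtain
$$U(\pi^u)=[u]\le U(\pi^v),\qquad V(\pi^v)=[v]\le V(\pi^u),\tag{11}$$
$$\langle[u]\rangle=\tau_u+\tfrac12,\qquad\langle[v]\rangle=\tau_v+\tfrac12.\tag{12}$$

**(iv) The record must be truthful.** The disturbance *plays* $\mathsf u$ by using $d=1$ for time 1, and plays $\mathsf v$ by using $d=\lambda$ for time $1/\lambda$. Each advances one clock by 1. The prefix $\mathsf{uv}$ counts as played at time 0.

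*Claim.* After a balanced word $\omega$ is played, $[u]=U(\omega)$ and $[v]=V(\omega)$.

This holds for $\mathsf{uv}$. Assume it for $\omega$, which has $i$ letters $\mathsf u$ and $j$ letters $\mathsf v$, and suppose $\omega\mathsf u$ is balanced. After the new letter, monotonicity and (12) give $[v]=V(\omega)$ and $[u]=U(\omega)+e_\iota$ for some $\iota$. With $\pi=\pi^v$, (11) gives
$$V(\pi)=V(\omega),\qquad U(\pi)\ge U(\omega)+e_\iota.\tag{13}$$
So $\pi$ has exactly $j$ letters $\mathsf v$, and all of them lie in $\bar\pi$. We show that $e_\iota$ is the vector of the new letter.

*Case 1: $\iota=0$.* Then $u_0\ge\frac14$ throughout the continuation $d\equiv1$. If a point of any $E(\pi')$ has a positive exit coordinate, its other coordinates are integers, namely those of $U(\bar\pi')$. By (10), $(u_1,\dots,u_m)$ therefore stays within $0.05$ of an integer vector. By continuity this vector is constant, so it is given by $U(\omega)$. At the terminal time, this yields $U(\bar\pi)=U(\omega)$.

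Thus $\bar\pi$ and $\omega$ have the same letter counts. By (13), $\bar\pi$ is followed in $\pi$ by the letter $\mathsf u$. But $\bar\pi\mathsf u$ is balanced, because $\omega\mathsf u$ is. This contradicts the maximality of $\bar\pi$, so the case does not occur.

*Case 2: $\iota\ne0$ and $3\nmid i$.* By (11), $U(\omega)+e_\iota=U(\pi^u)$. This vector has exit coordinate zero, so it comes from the balanced prefix of $\pi^u$. By (9), at most one of its coordinates is nonzero modulo 3. The vector $U(\omega)$ already has one such coordinate, in the direction $e$ of the current round. Hence $e_\iota=e$, as required.

*Case 3: $\iota\ne0$ and $i=3k$.* Here $j\in\{3k,3k+1\}$. By (13) and balance, $\bar\pi$ has $3k+1$ or $3k+2$ letters $\mathsf u$. By (9) and (13),
$$U(\bar\pi)=3Z+re\ \ge\ 3Z_0+e_\iota,\qquad r\in\{1,2\},\quad\langle Z\rangle=\langle Z_0\rangle=k,$$
where $U(\omega)=3Z_0$. Dividing by 3 and rounding down gives $Z\ge Z_0$, so $Z=Z_0$. Hence $e_\iota=e$, the $\mathsf u$-vector of round $k+1$ of $\bar\pi$.

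It remains to check that this round has the same leader in $\bar\pi$ and in $\omega\mathsf u$. If $j=3k$, the round contains no $\mathsf v$ in either word, so both leaders are $\mathsf u$. If $j=3k+1$, the leader is determined by $V(\bar\pi)=V(\omega)$ modulo 3.

The step for $\omega\mathsf v$ is the same with the blocks exchanged. It uses $m\ge2$, so that the two leaders give different $\mathsf u$-vectors. This proves the claim.

**(v) Counting.** Let $\Lambda=\lfloor\lambda S/(6m+7)\rfloor$. Choose $k_1,\dots,k_m,t\in\{1,\dots,\Lambda\}$ and $k\in\{m\Lambda+1,\dots,(m+1)\Lambda\}$.

Take a balanced word $\omega$ with $k$ complete rounds and the following leaders. Among rounds $2,\dots,m\Lambda+1$, exactly $k_i$ of those congruent to $i$ modulo $m$ are led by $\mathsf v$. All other rounds are led by $\mathsf u$. Then
$$(U(\omega),V(\omega))=X_k+3\sum_{i=1}^mk_i\,(e_{i+1}-e_i,\ e'_2-e'_1),$$
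where $e_{m+1}=e_1$ and $X_k$ depends only on $k$.

The $m$ vectors in this sum are linearly independent: a relation among their first components has equal coefficients, and the second components then force these to vanish. Also $\langle U(\omega)\rangle=3k$. So $(U(\omega),V(\omega))$ determines $k,k_1,\dots,k_m$.

Play $\omega$ and then $t$ letters $\mathsf u$, which takes time at most $S$. At this moment, the claim and (12) give
$$[v]=V(\omega),\qquad[u]\ge U(\omega),\qquad\langle[u]\rangle=3k+t .$$
By (11), $\pi^v$ has $3k$ letters $\mathsf v$, so its balanced prefix has at most $3k+1$ letters $\mathsf u$. Since $U(\pi^u)\le U(\pi^v)$, the balanced prefix of $\pi^u$ also has at most $3k+1$ letters $\mathsf u$, and hence at most $3k+2$ letters $\mathsf v$. On the other hand, $U(\pi^u)\ge U(\omega)$ and $V(\pi^u)\ge V(\omega)$.

Finish the play with $d\equiv\lambda$, so that its terminal word is $\pi^u$. By the bounds above, the terminal state agrees with $(U(\omega)+te_0,V(\omega))$ up to an absolute constant, in all coordinates except $v_0$. These are $\Lambda^{m+2}=\Lambda^{n-2}$ distinct integer points. This proves (b). ∎
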